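# Multi-Agent Online Learning When Bad News Travels Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent can process delayed gradients without knowing the rounds they come from. We ask whether timestamps remain unnecessary when the delay of a noisy gradient may depend on its value. For λ-variationally stable games we give an exact answer that covers all learning rules. Suppose the feedback of round $t$ is at most $D(t)$ rounds late, and the noise is symmetric and log-concave with upper $1/t$-quantile $U(t)$. Then almost sure convergence to Nash equilibrium is achievable without timestamps if and only if $\liminf_t[U(t+D(t))-U(t)]=0$. For Gaussian noise the threshold lies at delays $t\exp(\Theta(\sqrt{\log t}))$. Below it, a parameter-free method driven by extreme order statistics converges. For regular delay bounds of linear or larger growth its rate is optimal, and in dimension one so is its constant. Above the threshold, a single synchronous delay mechanism, which neither alters nor loses a gradient, confines every rule to countably many interior equilibria. Under a variance bound alone, the threshold is linear growth.

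*Key words:* mirror descent; multi-agent learning; delayed feedback; variational stability; soft local times.

---

## 1. Introduction

In multi-agent online learning, each player repeatedly chooses an action and adjusts it using a noisy gradient of its own reward. When gradients arrive late and out of order, it is convenient not to have to match them with the actions that produced them. Online mirror descent (OMD) has this property, since it simply adds up whatever arrives [12].

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [13] studied such timestamp-free learning in λ-variationally stable games. They proved that OMD converges to Nash equilibrium under noise and synchronous bounded delays. They also introduced delayed mirror descent (DMD). It converges under asynchronous delays of order $t\log t$ when gradients are exact, and under bounded delays when they are noisy.

In that work the delays are fixed sequences, unrelated to the noise. Often the two have a common cause: the congestion that makes a measurement unfavorable also slows its delivery. This leads to our question. *If every gradient arrives intact, but its delay may depend on its value, how long can the delays be before timestamps become necessary?*

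To see the difficulty, suppose that one value is drawn per round from a density $f$, and that a value $z$ drawn at round $s$ is delivered at round $c(z)s$. Then values near $z$ arrive at rate $f(z)/c(z)$ forever. Long delays can therefore reshape the observed distribution permanently, even though nothing is lost. What must be decided is when they can imitate a change of mean so well that no adaptive learner, watching the entire arrival process, can undo it.

### 1.1. Related Work

Later work on delays in games treats payoff-based feedback [5], zero-sum polymatrix games [1], and optimal regret under adaptively chosen delays with exact gradients [4]. Delays that depend on the data have been studied in stochastic bandits [8] and in asynchronous stochastic gradient descent [2, 6, 10]. In the latter setting, the number of workers bounds the number of outstanding gradients. To our knowledge, no earlier result determines which delays can be tolerated without timestamps.

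The closest statistical work is that of Ma, Verchand, Berrett, Wang and Samworth [9] on *realisable contamination*; see also [3]. There, part of an i.i.d. sample of size $n$ is deleted in a value-dependent way. At effective contamination level $\kappa$, a Gaussian mean can still be estimated, with an additional error of order about $\log(1+\kappa)/\sqrt{\log n}$. Our Gaussian rate is the counterpart of theirs with $\kappa=D(t)/t$, and the idea of averaging extreme observations comes from that literature.

Their lower bounds do not apply here. Our mechanism must eventually hand over every value, and the learner both controls the means and observes all arrival times. Our lower bounds rest on the soft local time coupling of Popov and Teixeira [11].

### 1.2. Our Contributions

First, we characterize the delay bounds under which some timestamp-free rule converges. We do so for every symmetric log-concave noise law, and for the finite-variance model of [13] (Theorem 2.1). The positive results allow asynchronous delays and use only a player's own feedback. The negative results hold even for synchronous delays and pooled feedback.

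Second, we locate the two algorithms of [13] in this picture. Unmodified OMD converges under all sublinear delays, even asynchronous and noise-dependent ones (Theorem 3.1). DMD can converge to a wrong point when feedback is at most one round late (Proposition 3.2).

Third, we introduce *midrange gradient descent*, which passes the linear barrier under Gaussian noise. In strongly stable games its error is of order $\log(1+D(t)/t)/\sqrt{\log t}$ (Theorem 4.2), and no rule does better (Theorem 5.2).

## 2. Problem Setup

### 2.1. Games

Player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ and a continuous reward $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Put $d=\sum_i d_i$, $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$. We assume that $v$ is $L$-Lipschitz and write $M=\max_{\mathcal X}\|v\|$. Unmarked norms are Euclidean.

**Definition 2.1** ([13]). Let $\lambda\in\mathbb R^N_{++}$. The game is *λ-variationally stable* if its set $\mathcal X^*$ of Nash equilibria is nonempty and
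$$\sum_i\lambda_i\langle v_i(x),x_i-p_i\rangle\le0\qquad(x\in\mathcal X,\ p\in\mathcal X^*),$$
with strict inequality whenever $x\notin\mathcal X^*$.

### 2.2. Feedback without Timestamps

At round $t=1,2,\dots$ the players choose $X^t$, which generates $Z^t=v(X^t)+\xi^t$. The block $Z_i^t$ reaches player $i$ at the end of round $a_i^t$, where
$$t\le a_i^t\le\varphi(t):=t+D(t).$$
The *delay bound* $D$ is nondecreasing, with nonnegative integer values. A *delay mechanism* chooses the $a_i^t$ from $(X^s,Z^s,\xi^s)_{s\le t}$ and its own randomness. It is *synchronous* if $a_i^t$ does not depend on $i$.

Let $\mathcal G_i^t=\{s:a_i^s=t\}$. At round $t$, player $i$ sees the multiset $\{Z_i^s:s\in\mathcal G_i^t\}$, but not the indices $s$. A *timestamp-free rule* makes $X_i^{t+1}$ a measurable function of a random seed and the sequence of multisets that player $i$ has seen. The seed may be shared. The rule may depend on $\mathcal X$, $D$ and the noise model, but not on the rewards.

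Let $\mathcal F^t$ be generated by the seed and everything drawn up to round $t$. We consider two noise models, the first of which is that of [13].

**Assumption 2.1** (finite variance). $\mathbf E[\xi^t\mid\mathcal F^{t-1}]=0$ and $\mathbf E[\|\xi^t\|^2\mid\mathcal F^{t-1}]\le V$ for some constant $V$.

**Assumption 2.2** (log-concave noise). $\xi^t$ is independent of $\mathcal F^{t-1}$, and its coordinates are i.i.d. with a given even log-concave density $f$.

**Definition 2.2.** The bound $D$ is *learnable* in a noise model if, for every $\mathcal X$, some timestamp-free rule achieves $\operatorname{dist}(X^t,\mathcal X^*)\to0$ almost surely, for all λ-variationally stable games, all noise processes in the model and all delay mechanisms.

### 2.3. The Learnability Threshold

Under Assumption 2.2, let $Q(x)=\int_x^\infty f$. For $t\ge2$, define $U(t)$ and $\Delta(t)$ by
$$Q(U(t))=1/t,\qquad \Delta(t)=U(\varphi(t))-U(t).$$
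Thus $\Delta(t)$ measures how far the largest noise value typically advances while one gradient is in transit.

**Theorem 2.1.**

1. *Under Assumption 2.2, $D$ is learnable if and only if $\liminf_t\Delta(t)=0$.*
2. *Under Assumption 2.1, $D$ is learnable if and only if $\liminf_tD(t)/t=0$.*

Sufficiency is proved in Sections 3 and 4, and necessity in Section 5.

We will use the hazard rate $\eta=f/Q$. Since $Q$ is log-concave, $\eta$ is nondecreasing on the interior of the support, and $\eta(0)>0$. The derivative of $y\mapsto U(e^y)$ is $1/\eta(U(e^y))$, so
$$\frac{\log(t/s)}{\eta(U(t))}\le U(t)-U(s)\le\frac{\log(t/s)}{\eta(U(s))}\qquad(2\le s\le t).\tag{2.1}$$
For the standard Gaussian, $U(t)\sim\eta(U(t))\sim\sqrt{2\log t}$.

**Example 2.1.** If $f(x)\propto e^{-|x|^p}$ with $p\ge1$, then $\eta(U(t))\sim p(\log t)^{1-1/p}$. Hence $D$ is learnable if and only if
$$\liminf_{t\to\infty}\frac{\log(1+D(t)/t)}{(\log t)^{1-1/p}}=0.$$
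Delays of order $t\log t$ are therefore learnable under Gaussian noise. Under Laplace noise, even $D(t)=\lceil t/100\rceil$ is not. If $f$ has bounded support, then $U$ is bounded and every $D$ is learnable.

## 3. Multi-Agent Mirror Descent under Noise-Dependent Delays

### 3.1. Two Deterministic Lemmas

Let $h_i$ be a continuous strongly convex function on $\mathcal X_i$, with conjugate $h_i^*$ and Lipschitz mirror map $C_i=\nabla h_i^*$. Write $C=(C_1,\dots,C_N)$. The λ-Fenchel coupling is
$$F^\lambda(p,y)=\sum_i\lambda_i\big[h_i(p_i)+h_i^*(y_i)-\langle p_i,y_i\rangle\big].$$
By [13, Lemma 4.1], there are constants $c_0,c_1>0$ such that
$$\begin{aligned}F^\lambda(p,y)&\ge c_0\|C(y)-p\|^2,\\ F^\lambda(p,y+w)&\le F^\lambda(p,y)+\sum_i\lambda_i\langle w_i,C_i(y_i)-p_i\rangle+c_1\|w\|^2.\end{aligned}\tag{3.1}$$
Whenever we use $C$, we assume as in [13] that it is *regular*: $C(y^k)\to p$ implies $F^\lambda(p,y^k)\to0$. The rules that prove Theorem 2.1 take Euclidean projected steps and need no such assumption.

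The first lemma is the energy argument of [13]. The second adds the error condition of Kushner and Clark [7]. In both, the game is λ-variationally stable.

**Lemma 3.1.** *Let $\beta^k\ge0$, $\beta^k\to0$, $\sum_k\beta^k=\infty$ and $b^k\to0$. Then $\operatorname{dist}(x^k,\mathcal X^*)\to0$ under either recursion:*

(a) $x^{k+1}=\operatorname{Proj}_{\mathcal X}\big(x^k+\beta^k(v(x^k)+b^k)\big)$;

(b) $x^k=C(y^k)$ and $y^{k+1}=y^k+\beta^k(v(x^k)+b^k)$.

*Proof.* Let $\Phi^k(p)$ be $\frac12\sum_i\lambda_i\|x_i^k-p_i\|^2$ in case (a) and $F^\lambda(p,y^k)$ in case (b). Put $\Phi^k=\min_{p\in\mathcal X^*}\Phi^k(p)$. In both cases, uniformly in $p$,
$$\Phi^{k+1}(p)\le\Phi^k(p)+\beta^k\Big(\sum_i\lambda_i\langle v_i(x^k),x_i^k-p_i\rangle+o(1)\Big).$$
Along any subsequence, $\Phi^k\to0$ if and only if $\operatorname{dist}(x^k,\mathcal X^*)\to0$. In case (b) this follows from (3.1), regularity and the compactness of $\mathcal X^*$.

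Fix $\epsilon>0$. For large $k$, the iterates with $\Phi^k\ge\epsilon$ are thus bounded away from $\mathcal X^*$. By compactness and stability, they satisfy $\Phi^{k+1}\le\Phi^k-c\beta^k$ for some fixed $c>0$. The other iterates satisfy $\Phi^{k+1}\le2\epsilon$ for large $k$. Since $\sum\beta^k=\infty$, we get $\limsup\Phi^k\le2\epsilon$. ∎

**Lemma 3.2.** *Let $x^t=C(y^t)$ and $y^{t+1}=y^t+v(x^t)/t+e^t$. Suppose that*
$$\omega(r):=\sup_{r\le m\le n\le2m}\Big\|\sum_{t=m}^ne^t\Big\|\to0\qquad(r\to\infty).$$
*Then $\operatorname{dist}(x^t,\mathcal X^*)\to0$.*

*Proof.* Starting from a large $t_1$, set $\epsilon_k=\sqrt{\omega(t_k)}+1/t_k\le1$ and $t_{k+1}=\lceil(1+\epsilon_k)t_k\rceil$. Then $\beta^k=\sum_{t_k\le t<t_{k+1}}1/t$ lies in $[\epsilon_k/2,2\epsilon_k]$, so $\omega(t_k)=o(\beta^k)$. Within the $k$-th block, $y^t$ moves by at most $M\beta^k+\omega(t_k)\to0$. Since $v\circ C$ is Lipschitz, the sequence $y^{t_k}$ satisfies Lemma 3.1(b). The iterates inside the blocks converge with it. ∎

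### 3.2. Convergence under Sublinear Delays

With step size $1/t$, the OMD algorithm of [13] is
$$X_i^t=C_i(Y_i^t),\qquad Y_i^{t+1}=Y_i^t+\frac1t\sum_{s\in\mathcal G_i^t}Z_i^s.$$

**Theorem 3.1.** *Let Assumption 2.1 hold and let $D(t)=o(t)$. Then OMD converges almost surely to $\mathcal X^*$, in every λ-variationally stable game and under every delay mechanism.*

*Proof.* The martingales $\sum_s\xi^s/s$ and $\sum_s(\|\xi^s\|-\mathbf E[\|\xi^s\|\mid\mathcal F^{s-1}])/s$ are bounded in $L^2$, so they converge almost surely. Hence, uniformly over intervals $I$ with $\min I\to\infty$,
$$\sum_{s\in I}\frac{\|Z^s\|}s\le(M+\sqrt V)\sum_{s\in I}\frac1s+o(1).$$
In the notation of Lemma 3.2, for $m\le n\le2m$,
$$\sum_{t=m}^ne_i^t=\sum_{s:\,m\le a_i^s\le n}\frac{Z_i^s}{a_i^s}-\sum_{s=m}^n\frac{Z_i^s}s+\sum_{s=m}^n\frac{\xi_i^s}s.$$
Fix $\epsilon>0$. For large $m$, every index appearing here has $a_i^s\le(1+\epsilon)s$. The first two index sets therefore differ only within $[m/(1+\epsilon),m)\cup(n/(1+\epsilon),n]$. On their intersection, $|1/a_i^s-1/s|\le\epsilon/s$. So the norm of the whole expression is at most $3\epsilon(M+\sqrt V)+o(1)$, and Lemma 3.2 applies. ∎

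To pass from a limit to a lower limit, we use *stages*. Let $T_0=0$, choose integers $n_q>T_{q-1}$, and put $T_q=\varphi(n_q)$. The players hold their actions fixed on $(T_{q-1},T_q]$. They then take a projected step of size $1/q$ along an estimate of $v(X^{T_q})$. By Lemma 3.1(a), play converges if the estimation errors tend to zero. This happens almost surely if their $L^2$ norms are $O(1/q)$.

**Proposition 3.1.** *Under Assumption 2.1, $D$ is learnable if $\liminf D(t)/t=0$.*

*Proof.* Choose $n_q$ so that $(1+T_{q-1}+D(n_q))/T_q\le q^{-2}$. Each player uses the sum of all values it has received, divided by $T_q$. Its error is at most
$$\frac1{T_q}\Big(\Big\|\sum_{s\le T_q}\xi^s\Big\|+2MT_{q-1}+\sum_{n_q<s\le T_q}\|Z^s\|\Big),$$
whose $L^2$ norm is $O(1/q)$. ∎

**Remark 3.1.** The thresholds of Theorem 2.1 require both noise-dependent delays and unlabeled feedback. Take any $D$ and any $n_q\ge q^2(T_{q-1}+1)$.

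* If the delays are deterministic, the average of all values received by round $T_q$ has $L^2$ error $O(1/q)$.
* If each gradient may carry one bit, mark the rounds in $(T_{q-1},n_q]$. The marked values received during stage $q$ come from exactly these rounds, whatever the mechanism. Their average has $L^2$ error $O(1/q)$.

In either case, every delay bound can be tolerated.

### 3.3. Failure of DMD under Bounded Delays

DMD replaces the sum over $\mathcal G_i^t$ by the average over the latest nonempty batch.

**Proposition 3.2.** *Consider one player with $\mathcal X=[-1,1]$, $u(x)=-x^2/2$ and standard Gaussian noise. Let $a^t=t+1$ if $\xi^t<0$, and $a^t=t$ otherwise. Then DMD with $h(x)=x^2/2$ and step size $1/t$ converges almost surely to $1/(4\sqrt{2\pi})$, although the unique equilibrium is $0$.*

*Proof.* Let $c=\mathbf E|\xi^1|=\sqrt{2/\pi}$. For $t\ge3$, the average noise $\zeta^t$ in the batch used at round $t$ is a fixed function of $(\xi^{t-2},\xi^{t-1},\xi^t)$.

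Condition on the signs of $(\xi^{t-1},\xi^t)$. For $(+,+)$, $(-,+)$ and $(-,-)$, the mean of $\zeta^t$ is $c$, $0$ and $-c$ respectively. For $(+,-)$, the previous batch is reused and the mean is $c/2$. Thus $\mathbf E\zeta^t=c/8$.

Splitting by residues modulo 3 shows that $\sum_t(\zeta^t-c/8)/t$ converges almost surely. In particular $X^{t+1}-X^t\to0$, so staleness contributes $o(1/t)$ to each update. Now apply Lemma 3.2 to the field $c/8-x$. ∎

## 4. Multi-Agent Midrange Gradient Descent

At linear delays, a mechanism can withhold a constant fraction of the data at all times, which biases averages. Extreme values of light-tailed noise are harder to move, because they depend only weakly on the sample size. The following algorithm uses them alone. Its parameters are step sizes $\alpha^t\ge0$ and ranks $k^t\ge1$.

**Algorithm 1** Multi-Agent Midrange Gradient Descent (MGD)

1. Each player $i$ picks any $X_i^1\in\mathcal X_i$.
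2. At the end of round $t$, for each of its coordinates, player $i$ averages the $k^t$-th largest and the $k^t$-th smallest of all values received so far. Call the resulting vector $R_i^t$. If fewer than $k^t$ values have arrived, $R_i^t=0$.
3. Player $i$ sets $X_i^{t+1}=\operatorname{Proj}_{\mathcal X_i}(X_i^t+\alpha^tR_i^t)$.

### 4.1. Convergence under Log-Concave Noise

**Theorem 4.1.** *Let Assumption 2.2 hold and let $\liminf\Delta(t)=0$. There are parameters, depending only on $f$ and $D$, with which MGD converges almost surely to $\mathcal X^*$, in every λ-variationally stable game and under every delay mechanism.*

**Remark 4.1.** The proof in Appendix A runs MGD in stages. Let $m$ be the current mean of a coordinate. At round $\varphi(n)$, the $k$-th largest value received lies roughly between $m+U(n/k)$ and $m+U(\varphi(n)/k)$. The $k$-th smallest lies in the reflection of this interval about $m$. Their average therefore errs by at most about $\Delta(n)/2$.

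### 4.2. A Parameter-Free Version under Gaussian Noise

For Gaussian noise, the players need to know neither the variance nor $D$. To state a rate, we impose mild regularity on the delay bound.

**Assumption 4.1.** $\log(\varphi(t)/t)\sim\gamma(t)$, where $\gamma:[2,\infty)\to(0,\infty)$ is nondecreasing and $\rho(t):=\gamma(t)/\sqrt{2\log t}$ is nonincreasing with limit $0$.

This covers $D(t)\sim ct$, $D(t)\sim t\log t$, and $D(t)\sim t\exp((\log t)^a)$ for $0<a<1/2$. For noise of variance $\sigma^2$, (2.1) gives $\Delta(t)\sim\sigma\rho(t)$.

**Theorem 4.2.** *Let Assumption 2.2 hold with $f$ the $\mathcal N(0,\sigma^2)$ density. Run MGD with*
$$\alpha^t=\frac1{(t+1)\log^{3/4}(t+1)},\qquad k^t=\lceil\log^2(t+1)\rceil.$$
*In every λ-variationally stable game and under every delay mechanism, the following hold almost surely.*

1. *If $\log(1+D(t)/t)=o(\sqrt{\log t})$, then $\operatorname{dist}(X^t,\mathcal X^*)\to0$.*
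2. *Suppose Assumption 4.1 holds and the game is strongly stable: $\langle v(x),x-x^*\rangle\le-\mu\|x-x^*\|^2$ on $\mathcal X$, for some $x^*\in\mathcal X$ and $\mu>0$. Then*
$$\limsup_{t\to\infty}\frac{\|X^t-x^*\|}{\Delta(t)}\le\frac{\sqrt d}{2\mu}.$$

**Remark 4.2.** A player's data now mix gradients taken at all past profiles. The step size makes play move more slowly than the noise quantile $U(t)$ grows, so old gradients drop out of the extremes on their own. Appendix B proves this in four steps.

## 5. Impossibility of Learning beyond the Threshold

### 5.1. The Masking Mechanism

Let $f$ be positive everywhere, and let $g(z)=\prod_{j=1}^df(z_j)$. Fix $\delta>0$ and a measurable *schedule* $A:\mathbb R^d\times(0,\infty)\to(0,\infty)$ such that each set $\{A\le t\}$ has finite Lebesgue measure.

Write $m^s=v(X^s)=Z^s-\xi^s$, and call round $s$ *quiet* if $\|m^s\|_\infty\le\delta$. In every round $n$, the *masking mechanism* draws an independent standard exponential $E^n$. If $n$ is not quiet, it delivers $Z^n$ at once. If $n$ is quiet, it computes
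$$\ell^n=\sum_{s\le n,\ s\text{ quiet}}E^s\,g(Z^n-m^s)\tag{5.1}$$
and delivers $Z^n$ at the round in $\{n,\dots,\varphi(n)\}$ closest to $\lceil A(Z^n,\ell^n)\rceil$.

This mechanism is synchronous, respects the delay bound, and does not look ahead. It does not depend on the learning rule. Define the event
$$\mathcal M=\{\text{every large }n\text{ is quiet and satisfies }n\le A(Z^n,\ell^n)\le\varphi(n)\}.$$

**Lemma 5.1.** *Let $\Theta$ be a measurable function of the seed and of the entire infinite feedback of all players, with values in $\mathbb R^d\cup\{\partial\}$. There is a countable set $S\subset\mathbb R^d$ such that, in every game,*
$$\mathbf P(\mathcal M\cap\{\Theta=x\})=0\qquad\text{for all }x\in\mathbb R^d\setminus S.$$

*Proof.* We use the following result of Popov and Teixeira [11, Proposition 4.1]. Let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity, let $q$ be a probability density, and put
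$$E=\inf\{e\ge0:\ell\le e\,q(z)\text{ for some }(z,\ell)\in\Pi\}.$$
Almost surely, exactly one point $(Z,\ell)\in\Pi$ has $\ell=Eq(Z)$. The variables $Z$ and $E$ are independent, $Z$ has density $q$, and $E$ is standard exponential. Delete this point and lower every other point $(z,\ell)$ to $(z,\ell-Eq(z))$. The resulting process has the law of $\Pi$ and is independent of $(Z,E)$.

Take two independent such processes $\Pi$ and $\Pi'$, independent of the seed. Generate $(Z^n,E^n)$ by the above operation with $q=g(\cdot-m^n)$. Apply it to what remains of $\Pi$ in quiet rounds, and to what remains of $\Pi'$ otherwise. By induction, the two remainders are independent Poisson processes given the past, so the construction has the correct law. We have thus realized all games on one probability space.

The point deleted in a quiet round $n$ had original coordinates $(Z^n,\ell^n)$, by (5.1). On $\mathcal M$, almost surely, every point $(z,\ell)$ of $\Pi$ is eventually deleted. Otherwise we would have $\ell\ge\sum_{s\text{ quiet}}E^sg(z-m^s)=\infty$.

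Define the *default stream* as follows. For each $(z,\ell)\in\Pi$, it delivers $z$ at round $\lceil A(z,\ell)\rceil$, and it delivers nothing from $\Pi'$. This stream has finitely many values per round and does not depend on the game.

Enumerate the points of $\Pi\cup\Pi'$ measurably. An *amendment* $\pi$ is a finite set of indices, together with a new delivery round for each. There are countably many amendments. On $\mathcal M$, the actual feedback is the default stream modified by one of them.

Let $\Theta_\pi$ be the value of $\Theta$ on the stream amended by $\pi$. This random variable does not depend on the game, and its law has countably many atoms. Let $S$ be the set of all atoms in $\mathbb R^d$ of all the $\Theta_\pi$. For $x\notin S$,
$$\mathbf P(\mathcal M\cap\{\Theta=x\})\le\sum_\pi\mathbf P(\Theta_\pi=x)=0.\qquad∎$$

### 5.2. Non-Convergence of All Timestamp-Free Rules

**Theorem 5.1.** *Let Assumption 2.2 hold and let $\liminf\Delta(t)>0$. There is a synchronous delay mechanism with the following property. For every timestamp-free rule there is a countable set $S$ such that, in every game and for every Nash equilibrium $x^*\in\operatorname{int}\mathcal X\setminus S$,*
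$$\mathbf P(X^t\to x^*)=0.$$

**Remark 5.1.** The proof in Appendix C has three steps.

1. We choose $\delta$ and $A$ so that, once all rounds are quiet, values are eventually never scheduled before they are drawn.
2. We bound the hazard rate at the $n$-th noise value in terms of its value near $U(n)$.
3. We deduce that the schedule eventually respects $\varphi$. Convergence to an interior equilibrium then forces $\mathcal M$, and Lemma 5.1 applies.

*Proof of Theorem 2.1.* Sufficiency is Theorem 4.1 and Proposition 3.1. For necessity in part 1, let $\mathcal X$ be a cube. Apply Theorem 5.1 to the stable game $u_i(x)=-\|x_i-\theta_i\|^2/2$, with $\theta\in\operatorname{int}\mathcal X\setminus S$. For necessity in part 2, take $f(x)=e^{-|x|}/2$. This noise satisfies Assumption 2.1, and $\Delta(t)=\log(1+D(t)/t)$. ∎

**Remark 5.2.** The set $S$ cannot be dropped, since a rule may guess the equilibrium in advance. Nor is the obstruction specific to last iterates. If $\|v\|_\infty\le\delta$ throughout $\mathcal X$, every round is quiet however the players explore, and $\mathcal M$ holds almost surely. In such games, Lemma 5.1 shows that no function of the feedback recovers the equilibrium outside a countable set. This includes the limit of the time averages.

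### 5.3. Optimality of the Gaussian Rate

**Theorem 5.2.** *Let Assumption 2.2 hold with Gaussian $f$, and let Assumption 4.1 hold. There is a synchronous delay mechanism with the following property. For every timestamp-free rule there is a countable set $S$ such that, in every game and for every Nash equilibrium $x^*\in\operatorname{int}\mathcal X\setminus S$,*
$$\limsup_{t\to\infty}\frac{\|X^t-x^*\|}{\Delta(t)}\ge\frac1{2L}\qquad\text{almost surely.}$$

The proof is in Appendix D. For one player on an interval with $u(x)=-\mu(x-\theta)^2/2$, we have $d=1$ and $L=\mu$, so Theorems 4.2 and 5.2 match. The optimal error, in the sense of the upper limit, is then exactly
$$\frac{\sigma\log(1+D(t)/t)}{2\mu\sqrt{2\log t}}.$$
For the delays $t\log t$ considered in [13], this is of order $\log\log t/\sqrt{\log t}$.

## 6. Discussion and Future Work

When delays may depend on the noise, the need for timestamps is decided by the tail of the noise. Under a variance bound alone, OMD already handles all sublinear delays, and no rule handles linear ones. Lighter tails allow superlinear delays, up to a threshold set by the growth of extreme values. Beyond it some label is necessary, and one bit is enough.

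Several questions remain. Our Gaussian constants differ by the factor $\sqrt d\,L/\mu$ in general. We have not characterized individual noise laws that are asymmetric or not log-concave. Finally, MGD is designed for convergence in self-play, and we make no claim about its regret against arbitrary opponents.

## Appendix. Missing Proofs

### A. Proof of Theorem 4.1

We use the stages of Section 3.2. Given $T_{q-1}$, put $\epsilon=1/(q+1)$ and choose an integer $k\ge\max\{4T_{q-1}/\epsilon,\ q^2/\epsilon^2\}$.

By (2.1) and the monotonicity of $\eta$, the difference $U(t)-U(t/k)$ has a finite limit as $t\to\infty$. Consequently $U(\varphi(n)/k)-U(n/k)-\Delta(n)\to0$. We can therefore choose $n=n_q\ge4k$ with
$$U(\varphi(n)/k)-U(n/k)\le\epsilon.$$
Set $T_q=\varphi(n)$, $k^{T_q}=k$ and $\alpha^{T_q}=1/q$. At all other rounds set $\alpha^t=0$.

Fix a coordinate, and let $m$ be that coordinate of $v(X^{T_q})$. Define
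$$u^+=U\Big(\frac{T_q}{(1-\epsilon)k}\Big),\qquad u^-=U\Big(\frac n{(1+\epsilon)k}\Big),$$
$$J^+=\#\{s\le T_q:\xi^s>u^+\},\qquad J^-=\#\{s\le n:\xi^s>u^-\}.$$
These counts are binomial, with means $(1-\epsilon)k$ and $(1+\epsilon)k$ respectively. By Chebyshev's inequality, each deviates from its mean by more than $\epsilon k/2$ with probability at most $8/q^2$. Almost surely, neither does so for large $q$.

Only the first $T_{q-1}\le\epsilon k/4$ rounds can have a mean other than $m$, and all rounds up to $n$ have been delivered by $T_q$. Hence at most $J^++T_{q-1}<k$ received values exceed $m+u^+$. Likewise, at least $J^--T_{q-1}\ge k$ exceed $m+u^-$.

The $k$-th largest value thus lies in $[m+u^-,m+u^+]$. By symmetry, the $k$-th smallest lies in $[m-u^+,m-u^-]$. By (2.1), their average differs from $m$ by at most
$$\frac{u^+-u^-}2\le\frac\epsilon2+\frac1{2\eta(0)}\log\frac{1+\epsilon}{1-\epsilon},$$
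which tends to $0$ as $q\to\infty$. Lemma 3.1(a) completes the proof. ∎

### B. Proof of Theorem 4.2

Let $n=n(t)$ be the largest integer with $\varphi(n)\le t$, and put $\Lambda_t=\log(t/n)$. All rounds up to $n$ have been delivered by round $t$. Since $t<\varphi(n+1)$,
$$\Lambda_t\le\log\frac{\varphi(n+1)}{n+1}+o(1)=o(\sqrt{\log t}).$$
In particular $\log n\sim\log t$. Under Assumption 4.1, we also get $\Lambda_t\le(1+o(1))\gamma(t)$.

In Steps 1–3 we measure feedback in units of $\sigma$ and fix one coordinate. Let $m^s$ be that coordinate of $v(X^s)$.

**1. Counting exceedances.** Fix $\epsilon\in(0,1/4)$. For large $t$, write
$$k=k^t,\qquad u=U(t/k),\qquad u'=U((1-2\epsilon)n/k),\qquad \eta_t=\eta(u).$$
Both $\eta_t$ and $\eta(u')$ are asymptotic to $\sqrt{2\log t}$. By (2.1),
$$0\le u-u'\le(1+o(1))\frac{\Lambda_t-\log(1-2\epsilon)}{\eta_t}\to0.\tag{B.1}$$
Consider two sums of independent indicators:
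$$J^+=\#\Big\{s\le t:\xi^s>u+\frac{2\epsilon-\epsilon\log(t/s)}{\eta_t}\Big\},\qquad J^-=\#\{\epsilon n<s\le n:\xi^s>u'\}.$$
Log-concavity gives $Q(u+y)\le Q(u)e^{-\eta_ty}$ for all real $y$. Hence
$$\mathbf EJ^+\le\frac kt\,e^{-2\epsilon}\sum_{s\le t}(t/s)^\epsilon\le\frac{e^{-2\epsilon}}{1-\epsilon}\,k,\qquad \mathbf EJ^-\ge\frac{1-\epsilon}{1-2\epsilon}\,k.$$
The first coefficient of $k$ is below $1$ and the second is above $1$. By Chernoff's bound, the event $J^+<k\le J^-$ fails with probability at most $2e^{-c_\epsilon k}$, which is summable in $t$. Almost surely it holds for all large $t$, in every coordinate, and also with $-\xi$ in place of $\xi$.

**2. Play moves slowly.** By Step 1, the $k$-th largest received value lies in $[u'-M,\ u+2\epsilon/\eta_t+M]$. The $k$-th smallest lies in the negative of this interval. By (B.1), $\sup_t\|R^t\|<\infty$.

Since $v$ is Lipschitz, there is a finite random $K$ such that, for all $1\le s\le t$,
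$$|m^s-m^t|\le K\sum_{r=s}^{t-1}\alpha^r\le4K\big(\log^{1/4}t-\log^{1/4}s\big)\le\frac{4K\log(t/s)}{\log^{3/4}t}.$$
As $\eta_t=o(\log^{3/4}t)$, for large $t$ we obtain
$$|m^s-m^t|\le\epsilon\log(t/s)/\eta_t\qquad\text{for all }s\le t.\tag{B.2}$$

**3. The estimation error.** By (B.2), every round $s\le t$ with $Z^s>m^t+u+2\epsilon/\eta_t$ is counted by $J^+$. Every round counted by $J^-$ has been delivered, and has $\log(t/s)\le\Lambda_t+\log(1/\epsilon)$. So the $k$-th largest received value lies in $m^t+I_t$, where
$$I_t=\Big[u'-\frac{\epsilon(\Lambda_t+\log(1/\epsilon))}{\eta_t},\ u+\frac{2\epsilon}{\eta_t}\Big].$$
The $k$-th smallest lies in $m^t-I_t$. Their average therefore errs by at most half the length of $I_t$. Use (B.1), let $\epsilon\to0$ along a sequence, and restore the units. Almost surely, $B^t=R^t-v(X^t)$ satisfies
$$\|B^t\|_\infty\le\sigma\,\frac{(1+o(1))\Lambda_t+o(1)}{2\sqrt{2\log t}}\to0.\tag{B.3}$$
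Lemma 3.1(a) now proves part 1.

**4. The rate.** Under Assumption 4.1, (B.3) gives $\|B^t\|^2\le(d\sigma^2/4+o(1))\rho(t)^2$. Let $r_t=\|X^t-x^*\|$. The projection is nonexpansive, and $2\|B^t\|r_t\le\mu r_t^2+\|B^t\|^2/\mu$. Hence
$$r_{t+1}^2\le(1-\mu\alpha^t)r_t^2+\alpha^t\|B^t\|^2/\mu+O((\alpha^t)^2).$$
Moreover $\alpha^t=o(\rho(t)^2)$, and
$$1\le\frac{\rho(t)^2}{\rho(t+1)^2}\le\frac{\log(t+1)}{\log t}=1+o(\alpha^t).$$
Thus $z_t=r_t^2/\rho(t)^2$ satisfies
$$z_{t+1}\le\big(1-(\mu-o(1))\alpha^t\big)z_t+\alpha^t\Big(\frac{d\sigma^2}{4\mu}+o(1)\Big).$$
Since $\sum\alpha^t=\infty$, we get $\limsup z_t\le d\sigma^2/(4\mu^2)$. Part 2 follows because $\Delta(t)\sim\sigma\rho(t)$. ∎

### C. Proof of Theorem 5.1

Since $\liminf\Delta>0$, the function $U$ is unbounded, so $f$ is positive everywhere. Choose $\delta>0$ with $(4d+6)\delta<\liminf\Delta$. Use the masking mechanism with
$$A(z,\ell)=\frac{e^{\delta\eta(0)}\,\ell}{\prod_jf(|z_j|+\delta)}.$$
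The set $\{A\le t\}$ has measure at most $t$. We show that $\mathcal M$ holds almost surely on the event that all large rounds are quiet. On that event, the strong law gives $\Sigma_n:=\sum_{s\le n,\ s\text{ quiet}}E^s\sim n$.

**1. Bounds on the schedule.** For $0\le x\le y$,
$$f(y)\le f(x)=\eta(x)Q(x)\le f(y)e^{(y-x)\eta(y)}.$$
Hence, for real $z$ and $|m|\le\delta$,
$$1\le\frac{f(z-m)}{f(|z|+\delta)}\le e^{2\delta\eta(|z|+\delta)}.$$
In a quiet round, $|Z_j^n|\le|\xi_j^n|+\delta$. Substituting in (5.1) gives
$$e^{\delta\eta(0)}\Sigma_n\le A(Z^n,\ell^n)\le e^{\delta\eta(0)}\Sigma_n\exp\Big(2\delta\sum_j\eta(|\xi_j^n|+2\delta)\Big).\tag{C.1}$$
In particular $A(Z^n,\ell^n)\ge n$ for large $n$.

**2. The hazard rate at the noise.** Put $H_n=\eta(U(n)+4\delta)\ge\eta(0)$. We claim that, almost surely,
$$\eta(|\xi_j^n|+2\delta)\le2H_n\qquad\text{for all }j\text{ and all large }n.\tag{C.2}$$
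If $\eta$ is bounded, this holds because $H_n\to\sup\eta$.

Otherwise, let $x_0=0$, and let $x_{k+1}$ be the least multiple of $\delta$ with $\eta(x_{k+1})>2\eta(x_k)$. Then
$$x_{k+1}\ge x_k+\delta,\qquad\eta(x_k)\ge2^k\eta(0),\qquad\eta(x_{k+1}-\delta)\le2\eta(x_k).$$
For $k\ge3$, let $\mathcal B_k$ be the event that $\|\xi^n\|_\infty>x_{k+1}-3\delta$ for some $n\ge2$ with $U(n)<x_{k+1}-4\delta$. There are at most $1/Q(x_{k+1}-4\delta)$ such $n$. Since $x_{k+1}-4\delta\ge x_{k-3}$,
$$\mathbf P(\mathcal B_k)\le2d\,\frac{Q(x_{k+1}-3\delta)}{Q(x_{k+1}-4\delta)}\le2d\exp\big(-\delta\,2^{k-3}\eta(0)\big).$$
So only finitely many $\mathcal B_k$ occur, almost surely.

For large $n$, choose $k$ with $x_k\le U(n)+4\delta<x_{k+1}$. This $k$ tends to infinity with $n$, so $\mathcal B_k$ fails. Hence $|\xi_j^n|+2\delta\le x_{k+1}-\delta$, and
$$\eta(|\xi_j^n|+2\delta)\le2\eta(x_k)\le2H_n.$$
This proves (C.2).

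**3. The delay bound is respected.** By (C.1) and (C.2), $A(Z^n,\ell^n)\le n\exp((4d+2)\delta H_n)$ for large $n$. On the other hand, for large $n$,
$$\log\frac{\varphi(n)}n=\int_{U(n)}^{U(n)+\Delta(n)}\eta(x)\,dx\ge(\Delta(n)-4\delta)H_n\ge(4d+2)\delta H_n.$$
Thus $A(Z^n,\ell^n)\le\varphi(n)$ for large $n$, and $\mathcal M$ holds.

Given a rule, let $\Theta=\lim_tX^t$, with $\Theta=\partial$ if there is no limit. This is a function of the seed and the feedback, so Lemma 5.1 supplies a countable set $S$. At an interior equilibrium $v(x^*)=0$, so $X^t\to x^*$ makes all large rounds quiet. For $x^*\notin S$ we conclude that
$$\mathbf P(X^t\to x^*)=\mathbf P(\mathcal M\cap\{\Theta=x^*\})=0.\qquad∎$$

### D. Proof of Theorem 5.2

Rescale the feedback so that $\sigma=1$, and put $\gamma(\tau)=\gamma(2)$ for $\tau<2$. Use the masking mechanism with $\delta=1$ and
$$A(z,\ell)=\tau e^{\gamma(\tau)/2},\qquad\text{where }\tau=\ell/g(z).$$
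The set $\{A\le t\}$ has measure at most $t$. We show that $\mathcal M$ holds almost surely on the event $\limsup_s\|m^s\|/\rho(s)<1/2$.

Fix a sample path in this event. All large rounds are quiet. Choose $0<c<c'<1/2$ such that $\|m^s\|\le c\rho(s)$ for large $s$, and then $\epsilon\in(0,1)$ such that $c/\sqrt{1-\epsilon}<c'$. By (5.1),
$$\tau^n:=\frac{\ell^n}{g(Z^n)}=\sum_{s\le n,\ s\text{ quiet}}E^s\exp\Big(\langle Z^n,m^s\rangle-\frac{\|m^s\|^2}2\Big).$$
Gaussian tail bounds and the Borel–Cantelli lemma give $\|Z^n\|\le(1+o(1))\sqrt{2\log n}$ almost surely. The terms with $s\le n^{1-\epsilon}$ therefore sum to at most $n^{1-\epsilon+o(1)}$.

For the remaining terms, $\rho(s)\le\gamma(n)/\sqrt{2(1-\epsilon)\log n}$. Their exponents thus lie in $[-c'\gamma(n),c'\gamma(n)]$ for large $n$, and their weights $E^s$ sum to $(1+o(1))n$. Hence
$$|\log(\tau^n/n)|\le c'\gamma(n)+o(1).$$
In particular $\log\tau^n\sim\log n$. Assumption 4.1 gives $\gamma(s)\le\gamma(t)\le\gamma(s)\sqrt{\log t/\log s}$ for $2\le s\le t$, so $\gamma(\tau^n)\sim\gamma(n)$. It follows that
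$$\big(\tfrac12-c'-o(1)\big)\gamma(n)\le\log\frac{A(Z^n,\ell^n)}n\le\big(\tfrac12+c'+o(1)\big)\gamma(n).$$
For large $n$, the left side is positive and the right side is below $\log(\varphi(n)/n)$. So $\mathcal M$ holds.

Take $\Theta$ and $S$ as in Appendix C, and let $x^*\notin S$ be an interior equilibrium. Suppose that $\limsup\|X^t-x^*\|/\Delta(t)<1/(2L)$. Then $\Theta=x^*$, because $\Delta(t)\to0$. Also $\limsup\|m^t\|/\rho(t)<1/2$, because $\|m^t\|\le L\|X^t-x^*\|$ and $\Delta(t)\sim\rho(t)$. Up to a null set, this event is contained in $\mathcal M\cap\{\Theta=x^*\}$, which has probability zero by Lemma 5.1. ∎
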